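\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\EA}{\mathrm{EA}}
\newcommand{\CEA}{\mathrm{CEA}}
\newcommand{\AMC}{\mathrm{AMC}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\ty}{\mathrm{type}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\bis}{\mathrel{\underline{\leftrightarrow}}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\test}{{?}}
\newcommand{\lc}{\mathbin{!}}
\newcommand{\Cmp}{\mathrm{Cmp}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Row}{\mathrm{Row}}
\newcommand{\Aux}{\mathrm{Aux}}
\newcommand{\Br}{\mathrm{Br}}
\newcommand{\tr}[1]{\mathsf{#1}}

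\title{Relational epistemic actions beyond action models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relational actions describe a change of knowledge in S5 by an expression built
from tests, choice, sequence, learning and, optionally, concurrency. French,
Hales and Tay record as open whether concurrent relational actions can express
more than action models. We show that they can. With at least two agents if
concurrency is allowed, and at least three if it is not, the logic of relational
actions defines a property of finite models that is not definable in monadic
second-order logic. In the same cases validity is $\Pi^1_2$-complete, so there is
no effective axiomatisation. One atom suffices, and the concurrent case needs no
common knowledge operator. Without concurrency the two-agent logic is decidable,
and over finitely many atoms it translates into action model logic with common
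knowledge. These results use the semantics in which an agent distinguishes two
outcomes whenever she distinguished the worlds that they came from.
\end{abstract}

\section{Introduction}

Dynamic epistemic logic has two classical ways of describing an informative
action. An action model \cite{bms} lists the events that might have occurred and
says which of them each agent can tell apart. A relational action
\cite{d02,dhk03} is a program that says which groups of agents learn what, and
leaves the semantics to work out what each agent can tell apart. The two are
developed in consecutive chapters of the textbook \cite{dhk07}, and they agree on
the usual examples of letters being read and cards being shown.

French, Hales and Tay \cite{fht} took the operators of relational actions as the
basis of a composable language for action models. They report that relational
actions with concurrency can describe every S5 action model, and that it is
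unknown whether they can describe more (see also \cite{bdm}). If they could be
translated into action models, their logic would inherit the decidability of
action model logic. The following situation shows the obstacle.

\begin{example}\label{ex}
Anne and Bert leave the room together. Cath knows that they may be told that
$\phi$, or told that $\psi$, or told nothing. Can Anne afterwards distinguish the
first case from the second? In an action model this is decided by the modeller.
For a relational action it depends on whether the two announcements leave Anne
and Bert in bisimilar states of knowledge. So an ordinary question about what Anne
knows is also a question about the bisimilarity of two models of unbounded size.
\end{example}

We show that this obstacle cannot be removed, and determine its cost. Write
$\CEA$ for the logic of relational actions with concurrency and $\EA$ for the
logic without it. Both include common knowledge. For the semantics of
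Definition~\ref{semantics}, and any non-empty countable set of atoms, we prove the
following.
\begin{enumerate}
\item $\CEA$ with at least two agents and $\EA$ with at least three agents define
properties of finite models that are not definable in monadic second-order logic,
and hence not in action model logic with common knowledge
(Theorem~\ref{separation}).
\item In both cases validity is $\Pi^1_2$-complete. For $\CEA$ this holds even
without common knowledge operators (Theorem~\ref{main}). Thus no effective proof
system is sound and complete, even if it has rules with infinitely many premises.
\item $\EA$ with at most two agents is decidable. If there are finitely many atoms
it translates into action model logic with common knowledge
(Theorem~\ref{decidable}).
\end{enumerate}
Neither language can iterate an action or quantify over actions. The complexity
comes from the learning operator.

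Section~\ref{prelim} recalls the background, and Sections~\ref{syn} and~\ref{sem}
define relational actions. We prove the separation in Section~\ref{expr} and the
$\Pi^1_2$-completeness in Section~\ref{axio}. Section~\ref{corr} gives the
translations that do exist, and Section~\ref{related} discusses earlier work.

\section{Technical Preliminaries}\label{prelim}

Fix a non-empty countable set $P$ of atoms and a non-empty finite set $A$ of
agents.

\begin{definition}[Epistemic model]
A \emph{model} $M=(S,(\sim_a)_{a\in G},V)$ with \emph{group} $\gr(M)=G\subseteq A$
consists of a set $S$ of worlds, an equivalence relation $\sim_a$ for each
$a\in G$, and a valuation $V:S\to 2^P$. A \emph{state} $M_s$ is a model with a
designated world. The classes of $\sim_a$ are \emph{$a$-classes}. Worlds joined by
a finite path along the relations of agents in $B$ are \emph{$B$-connected}. The
\emph{component} of a world consists of the worlds $G$-connected to it.
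\end{definition}

\begin{definition}[Bisimilarity]
A relation $Z$ between two models with the same group is a \emph{bisimulation} if
every pair $(s,s')\in Z$ satisfies the following for every agent $a$ of that group.
\begin{description}
\item[atoms] $s$ and $s'$ have the same valuation.
\item[forth-$a$] For each $t\sim_a s$ there is $t'\sim_a s'$ with $(t,t')\in Z$.
\item[back-$a$] For each $t'\sim_a s'$ there is $t\sim_a s$ with $(t,t')\in Z$.
\end{description}
We write $M_s\bis M'_{s'}$ if some bisimulation contains $(s,s')$. States with
different groups are never bisimilar. A function whose graph is a bisimulation is
a \emph{bounded morphism}.
\end{definition}

\emph{Epistemic formulae} are built from atoms with $\neg$, $\wedge$ and the
operators $K_a$, and $\hK_a$ abbreviates $\neg K_a\neg$. The formula $K_a\phi$
holds at $s$ if $\phi$ holds throughout the $a$-class of $s$. The common knowledge
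formula $C_B\phi$ holds at $s$ if $\phi$ holds at every world $B$-connected to $s$.

\begin{definition}[Action model]
An \emph{action model} $U$ with group $G$ is a finite set of events, with an
equivalence relation $\sim_a$ for each $a\in G$ and a formula $\pre(e)$ for each
event $e$. If $G\subseteq\gr(M)$ then $M\otimes U$ is the model with group $G$
whose worlds are the pairs $(s,e)$ with $M_s\models\pre(e)$. Its relations are
defined coordinatewise, and $(s,e)$ has the valuation of $s$. If
$M_s\models\pre(e)$ we call $(M\otimes U)_{(s,e)}$ the \emph{result} of $U_e$ at
$M_s$. \emph{Action model logic with common knowledge}, $\AMC$, adds to the
epistemic language $C_B\phi$ and $[U_e]\phi$. The latter says that $\phi$ holds in
the result of $U_e$, if there is one.
\end{definition}

\begin{proposition}\label{known}
\begin{enumerate}
\item Reduction axioms give an effective translation of $\AMC$ into propositional
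dynamic logic (PDL). The axiom for a program $\pi$ has the form
$[U_e][\pi]\phi\leftrightarrow\bigwedge_f[T_{ef}(\pi)][U_f]\phi$, where the tests
of the program $T_{ef}(\pi)$ are built from preconditions and from formulae
$[U_g]\psi$ with $\psi$ a test of $\pi$.
\item Satisfiability of PDL over epistemic models is decidable, and PDL translates
into monadic second-order logic (MSO).
\end{enumerate}
\end{proposition}

The first part is due to van Benthem, van Eijck and Kooi \cite{bek}. The second is
standard: for decidability, replace each agent $a$ by $(a\cup a^-)^*$ in PDL with
converse \cite{hkt}.

\begin{proposition}\label{analytic}
Let $W\subseteq\omega$.
\begin{enumerate}
\item If $W$ is $\Sigma^1_2$ then there is an oracle program which, for every
$k\in\omega$ and $X\subseteq\omega$, decides a strict linear order $\prec_{k,X}$ on
$\omega$ with greatest element $0$, such that $k\in W$ if and only if
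$\prec_{k,X}$ is a well-order for some $X$.
\item If $W$ is defined by a $\Sigma_1$ formula of set theory without parameters
then $W$ is $\Sigma^1_2$.
\end{enumerate}
\end{proposition}

The first part is Kleene's normal form combined with the Kleene--Brouwer ordering
\cite{rogers}, after adding a top element. The second follows from the
L\"owenheim--Skolem theorem and the coding of countable transitive sets by reals
\cite[Chapter 25]{jech}.

\section{Syntax}\label{syn}

\begin{definition}[Language of relational actions]
The formulae and actions \emph{over} $B\subseteq A$ are given by
\begin{align*}
\phi&::=p\mid\neg\phi\mid\phi\wedge\phi\mid K_a\phi\mid C_G\phi\mid[\alpha]\psi\\
\alpha&::=\test\phi\mid L_G\beta\mid\alpha\cup\alpha\mid\alpha\lc\alpha\mid
\alpha\cap\alpha\mid\alpha;\gamma
\end{align*}
where $p\in P$, $a\in B$, $\emptyset\neq G\subseteq B$, $\beta$ is an action over
$G$, and $\psi$ and $\gamma$ are over $\gr(\alpha)$. Here
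$\gr(\test\phi)=\emptyset$, $\gr(L_G\beta)=G$ and $\gr(\alpha;\gamma)=\gr(\gamma)$,
and for the other three operators the groups of the arguments are intersected. The
full language over $A$ is $\CEA$, and the language without $\cap$ is $\EA$.
\end{definition}

The action operators are test, learning, choice, local choice, concurrency and
sequence. In the local choice $\alpha\lc\alpha'$ it is $\alpha$ that occurs, but
agents who learn of the action learn only that one of the two occurred.
Accordingly $\ty(\alpha)$ is obtained from $\alpha$ by replacing every $\lc$
outside tests by $\cup$. We write $\dia{\alpha}$ for $\neg[\alpha]\neg$ and
$L_{ab}$ for $L_{\{a,b\}}$.

\begin{example}\label{ex2}
If Anne and Bert are in fact told that $\phi$, then Example~\ref{ex} is the action
$L_{abc}(L_{ab}\test\phi\lc(L_{ab}\test\psi\cup\test\top))$.
\end{example}

\section{Semantics}\label{sem}

At each state an action has a set of \emph{outcomes}, each of which is a finite
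non-empty set of states. Learning turns outcomes into the worlds of a new model,
so we must first say when two outcomes look the same to an agent.

\begin{definition}[Equivalence for an agent]
Let $N_v\approx_a N'_{v'}$ if $a\in\gr(N)$ and $N_w\bis N'_{v'}$ for some
$w\sim_a v$. For sets of states, let $Y\approx_a Y'$ if each member of either set
that has $a$ in its group is $\approx_a$-related to a member of the other.
\end{definition}

Thus $N_v\approx_a N'_{v'}$ says that the $a$-classes of $v$ and $v'$ contain the
same states up to bisimilarity.

\begin{definition}[Semantics of relational actions]\label{semantics}
Expressions over $B$ are interpreted at states $M_s$ with $B\subseteq\gr(M)$. We
put $M_s\models[\alpha]\psi$ if every outcome of $\alpha$ at $M_s$ has a member
satisfying $\psi$. The outcomes at $M_s$ are as follows.
\begin{itemize}
\item $\test\phi$ has the outcome $\{N_s\}$ if $M_s\models\phi$, and none
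otherwise. Here $N$ consists of the $\phi$-worlds of $M$ and has the empty group.
\item $\alpha\cup\alpha'$ has the outcomes of $\alpha$ and those of $\alpha'$,
while $\alpha\lc\alpha'$ has those of $\alpha$.
\item $\alpha\cap\alpha'$ has the outcomes $Y\cup Y'$, for outcomes $Y$ of $\alpha$
and $Y'$ of $\alpha'$.
\item $\alpha;\gamma$ has the outcomes $\bigcup_{y\in Y}Y_y$, where $Y$ is an
outcome of $\alpha$ and each $Y_y$ is an outcome of $\gamma$ at $y$.
\item $L_G\beta$ has the outcomes $\{M'_{(s,Y)}\}$, where $Y$ is an outcome of
$\beta$. The model $M'$ has group $G$. Its worlds are the pairs $(u,Y)$ such that
$Y$ is an outcome of $\ty(\beta)$ at $M_u$. Such a world has the valuation of its
\emph{origin} $u$, and
\[
(u,Y)\sim_a(u',Y')\quad\text{iff}\quad u\sim_a u'\text{ and }Y\approx_a Y'.
\]
\end{itemize}
\end{definition}

This is a recursion on the length of expressions. The last clause makes sense
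because, by induction, every outcome of $\beta$ is an outcome of $\ty(\beta)$. The
truth of a formula over $B$ does not depend on the relations of other agents, so
lower bounds transfer to larger sets of agents.

We follow \cite[Chapter 5]{dhk07} for $\EA$, and use sets of states for
concurrency as in \cite{dhk03}. Presentations of relational actions differ in
details, and our statements refer to Definition~\ref{semantics}. The lower bounds
do not use sequence, and every action that they place in a modality has singleton
outcomes. They are therefore independent of how $;$ and $[\alpha]$ are lifted to
sets. A more substantial variation is to require $u\sim_a u'$ only of agents who do
not occur in the outcomes. We consider it in Section~\ref{variant}.

\section{Expressivity}\label{expr}

In this section and the next we fix an atom $p$, distinct agents $a,b$ and, when
working in $\EA$, a third agent $c$. We write $M|\phi$ for the restriction of $M$
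to the $\phi$-worlds and to the agents $a,b$. Where $\phi$ holds, the action
$L_{ab}\test\phi$ produces a copy of $M|\phi$, which we identify with $M|\phi$. Put
\[
\kappa=\hK_a p\wedge\hK_a\neg p,\qquad\mu=\hK_c p\wedge\hK_c\neg p.
\]

\subsection{Comparisons}

\begin{definition}[Comparison]\label{comparison}
Let $\phi,\psi$ be formulae over $\{a,b\}$. We write $M_s\models\phi\bowtie\psi$ if
there are a $\phi$-world $t\sim_a s$ and a $\psi$-world $u\sim_a s$ such that
\[
(M|\phi)_t\models\neg p\wedge\hK_a p\quad\text{and}\quad(M|\phi)_t\bis(M|\psi)_u.
\]
\end{definition}

This condition is symmetric in $\phi$ and $\psi$. By \textbf{forth-$a$} and
\textbf{back-$a$} it implies that every world of the $a$-class of $s$ in either
restriction is bisimilar to a world of that class in the other. Both languages can
express it. Put
\begin{align*}
\Cmp^\cap(\phi,\psi)&=\hK_a\dia{L_{ab}((L_{ab}\test\phi\cap\test p)\cup
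(L_{ab}\test\psi\cap\test\neg p))}(p\wedge\hK_a\neg p),\\
\Cmp^3(\phi,\psi)&=\hK_a\bigl(p\wedge\dia{L_{abc}(L_{ab}\test\phi\lc
(L_{ab}\test\psi\cup\test\top))}\hK_a(\neg p\wedge\mu)\bigr).
\end{align*}
The second formula uses the action of Example~\ref{ex2}.

\begin{lemma}\label{cmp}
At every state $M_s$, $\Cmp^\cap(\phi,\psi)$ is equivalent to $\phi\bowtie\psi$. So
is $\Cmp^3(\phi,\psi)$, provided that $\phi\to\neg\mu$ and $\psi\wedge\neg p\to\mu$
hold throughout the $a$-class of $s$.
\end{lemma}

\begin{proof}
The comparison holds if and only if the $a$-class of $s$ contains a
$(\phi\wedge p)$-world $v$ and a $(\psi\wedge\neg p)$-world $u$ such that
\begin{equation}\label{link}
(M|\phi)_v\approx_a(M|\psi)_u.
\end{equation}

The model built in $\Cmp^\cap$ has a $p$-world for each $(\phi\wedge p)$-world $v$
of $M$, a $\neg p$-world for each $(\psi\wedge\neg p)$-world $u$, and no others. The
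corresponding outcomes consist of $(M|\phi)_v$ or $(M|\psi)_u$ together with a
state of empty group, which $\approx_a$ ignores. Two such worlds are therefore
$a$-related exactly when $v\sim_a u$ and (\ref{link}) holds.

In the model built in $\Cmp^3$ every world of $M$ is an origin, because of
$\test\top$. Agent $c$ occurs in no outcome of the inner action, so her relation is
determined by origins. Hence $\mu$ holds at a world exactly when it holds at its
origin. The designated world has outcome $\{(M|\phi)_v\}$ for some
$(\phi\wedge p)$-world $v\sim_a s$. Its $a$-class contains no outcome of
$\test\top$, and the outcomes of $L_{ab}\test\phi$ in that class satisfy $\neg\mu$.
So the class contains a $(\neg p\wedge\mu)$-world exactly when (\ref{link}) holds
for some $(\psi\wedge\neg p)$-world $u\sim_a v$.
\end{proof}

\subsection{Separation}

\begin{theorem}\label{separation}
Both $\CEA$ with two agents and $\EA$ with three agents contain a formula, with one
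atom and no common knowledge operator, that is not equivalent on finite models to
any MSO formula. In particular it is not equivalent to any formula of $\AMC$.
\end{theorem}

\begin{proof}
For $i,j\geq1$ let $M^{i,j}$ consist of worlds $y,z$ and two paths with alternating
links,
\[
l_0\sim_b l_1\sim_a l_2\sim_b\cdots\sim_b l_{2i+1},\qquad
r_0\sim_b r_1\sim_a r_2\sim_b\cdots\sim_b r_{2j+1}.
\]
Let $\{z,l_0,r_0\}$ be an $a$-class, add $y$ to the $b$-class of $r_0$, and let
$\{r_0,y\}$ be a $c$-class. All other classes are singletons. The atom $p$ holds at
$y,z,l_{2i+1},r_{2j+1}$ only, and other atoms are false everywhere.

Only $z$ satisfies $K_bp$. So $\zeta=\neg p\wedge\hK_aK_bp$ defines $\{l_0,r_0\}$,
and $\zeta'=\zeta\wedge\hK_bp$ defines $\{r_0\}$. Put
\[
\phi=\neg\zeta',\qquad\psi=\neg(\zeta\wedge\neg\zeta')\wedge\neg(p\wedge\hK_b\zeta').
\]
Then $\phi$ removes $r_0$, and $\psi$ removes $l_0$ and $y$. The components of $z$
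in the two restrictions are the paths $z,l_0,\dots,l_{2i+1}$ and
$z,r_0,\dots,r_{2j+1}$. If $i=j$ they are isomorphic. If $i\neq j$ then $l_0$ and
$r_0$ are not bisimilar, since their distances to the nearest $K_ap$-world are
$2i+1$ and $2j+1$. The proviso of Lemma~\ref{cmp} holds at $z$. Hence each of
$\Cmp^\cap(\phi,\psi)$ and $\Cmp^3(\phi,\psi)$ is true at $M^{i,j}_z$ if and only if
$i=j$.

List the worlds as $l_{2i+1},\dots,l_0,z,y,r_0,\dots,r_{2j+1}$. This defines
$M^{i,j}_z$ on the positions of the word $(01)^{i+1}23(45)^{j+1}$ by first-order
formulae independent of $i,j$. An equivalent MSO formula would thus define the
words of this form with $i=j\geq1$. That language is not regular, contrary to
B\"uchi's theorem that MSO-definable languages are regular \cite{libkin}.
\end{proof}

\begin{corollary}
Neither of the two actions used above has the same results on finite models, up to
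bisimilarity, as a finite set of pointed action models with MSO-definable
preconditions.
\end{corollary}

\begin{proof}
Each action is followed by an epistemic formula. The reduction axioms for action
models would therefore turn the separating formula into an MSO formula.
\end{proof}

\section{Axiomatisation}\label{axio}

We now show that satisfiability is $\Sigma^1_2$-hard. Comparisons that hold will
let us attach an infinite word to each world and run computations on these words.
One comparison that fails will then say that a computed order is a well-order.

\subsection{Specifications}

We first set up a more convenient language, with extra atoms that a comparison may
ignore. Call $\phi$ \emph{balanced} in a model if every $a$-class of $M|\phi$
contains both a $p$-world and a $\neg p$-world. For formulae $\phi,\xi$ over
$\{a,b\}$ and $\ell\in\{p,\neg p\}$, put
$\phi_\ell=\phi\wedge(\ell\vee\neg\hK_a(\phi\wedge\xi))$ and
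\[
\Reach^C(\phi,\xi)=\bigvee_\ell\dia{L_{ab}\test\phi_\ell}\neg C_{ab}\neg K_a\ell,
\qquad
\Reach^\cap(\phi,\xi)=\bigvee_\ell\neg\Cmp^\cap(\phi,\phi_\ell).
\]

\begin{lemma}\label{reach}
Let $M_s\models\phi$, and suppose that $p$ takes both values in every $a$-class of
the component of $s$ in $M|\phi$. Then each of the two formulae above holds at
$M_s$ if and only if that component contains a world satisfying $\xi$ in $M$.
\end{lemma}

\begin{proof}
If there is no such world then the component is the same in $M|\phi_\ell$ as in
$M|\phi$, and both formulae are false. Otherwise take a shortest path in $M|\phi$
from $s$ to a world $w$ satisfying $\hK_a(\phi\wedge\xi)$, and let $\ell$ be the
literal true at $w$. The path survives in $M|\phi_\ell$, where $w$ satisfies
$K_a\ell$. No world in the component of $s$ in $M|\phi$ satisfies $K_a\ell$ there.
So both formulae are true.
\end{proof}

\begin{definition}[Network]
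Let $\Lambda$ be a finite set of new atoms, called \emph{labels}. A \emph{network}
is a model with group $\{a,b\}$ over $P\cup\Lambda$ in which $\top$ is balanced and
each label is constant on $b$-classes. We call its $p$-worlds \emph{tails} and its
$\neg p$-worlds \emph{heads}. For $Q\subseteq\Lambda$, a \emph{$Q$-bisimulation}
need only respect the atoms in $P\cup Q$, and $\bowtie_Q$ is defined like $\bowtie$
using $Q$-bisimilarity.
\end{definition}

One may picture the $b$-classes as labelled vertices, and the $a$-classes as edges
leading from tails to heads.

\begin{definition}[Specification]
A \emph{specification} over a set $\Lambda$ containing a label $\tr{even}$ consists
of the following requirements on a network $N$.
\begin{enumerate}
\item[(S1)] A formula $\theta$ holds everywhere.
\item[(S2)] Each of finitely many implications $\chi\to(\phi\bowtie_Q\psi)$ holds
everywhere, and its $\phi$ and $\psi$ are balanced.
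\item[(S3)] A formula $\eta$ is balanced, and every component of $N|\eta$ contains
a world satisfying a formula $\xi$ in $N$.
\item[(S4)] Some world satisfies $\chi_0\wedge\neg(\phi_0\bowtie_\emptyset\psi_0)$.
\end{enumerate}
All the formulae are epistemic formulae over $\{a,b\}$ in the atoms
$\{p\}\cup\Lambda$. The two sides of each comparison are Boolean combinations of
labels, one implying $\tr{even}$ and the other $\neg\tr{even}$. A network meeting
the requirements \emph{realises} the specification.
\end{definition}

\begin{lemma}\label{encoding}
From a specification we can compute a formula of $\EA$ over $\{a,b,c\}$, and a
formula of $\CEA$ over $\{a,b\}$ without common knowledge operators, each of which
is satisfiable if and only if the specification is realised. They use only the atom
$p$.
\end{lemma}

\begin{proof}
Balance is expressed by an epistemic formula holding everywhere, so we include the
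balance requirements in $\theta$. By symmetry assume that the left side of each
comparison implies $\tr{even}$.

The network will consist of $\kappa$-worlds, and the label $q_i$ of
$\Lambda=\{q_1,\dots,q_n\}$ will be shown by an attached path whose length depends
on $i$. Put
\[
o=\neg\hK_b\kappa,\quad\rho_0=p,\quad\rho_{j+1}=\hK_a(o\wedge\hK_b\rho_j),\quad
\delta_i=\neg\kappa\wedge\rho_i\wedge\neg\rho_{i-1}.
\]
Obtain $\chi^*$ from $\chi$ by relativising its modalities to $\kappa$ and then
replacing each $q_i$ by $\hK_b\delta_i$. For a Boolean combination $\phi$ of labels
put
\[
\phi^Q=o\vee\Bigl(\phi^*\wedge\bigl(\kappa\vee\bigvee_{q_i\in Q}\delta_i\bigr)\Bigr).
\]
Let $\Cmp,\Reach$ be $\Cmp^3,\Reach^C$ in $\EA$, and $\Cmp^\cap,\Reach^\cap$ in
$\CEA$. Let $\Omega$ be the conjunction of:
\begin{enumerate}
\item[(i)] $\theta^*$ and $\eta^*\to\Reach(\kappa\wedge\eta^*,\xi^*)$;
\item[(ii)] $\chi^*\to\Cmp(\phi^Q,\psi^Q)$, for each implication in (S2);
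\item[(iii)] $\lambda^*\to(q^*\leftrightarrow\dia{L_{ab}\test\lambda^Q}q^*)$, for
each such implication, each $\lambda\in\{\phi,\psi\}$ and each $q\in Q$;
\item[(iv)] $\mu\leftrightarrow\neg\tr{even}^*$, in $\EA$ only.
\end{enumerate}
The required formula is
\[
\kappa\wedge\chi_0^*\wedge\neg\Cmp(\phi_0^\emptyset,\psi_0^\emptyset)\wedge\Omega^+,
\]
where $\Omega^+$ is $C_{ab}(\kappa\to\Omega)$ in $\EA$ and
$\neg\Reach^\cap(\kappa,\neg\Omega)$ in $\CEA$.

\paragraph{From a model to a network.}
Suppose the formula holds at $M_s$. Let $N$ be the component of $s$ in $M|\kappa$,
with $q$ true where $q^*$ holds in $M$. As $\kappa$ is constant on $a$-classes, it
is balanced and $N$ is a network. Moreover $N_w\models\chi$ iff $M_w\models\chi^*$.
The formula $\Omega$ holds at all worlds of $N$, by Lemma~\ref{reach} in the case of
$\CEA$. So (i) gives (S1) and (S3), and (iv) gives the proviso of Lemma~\ref{cmp}
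throughout $N$.

No $o$-world is adjacent to a $\kappa$-world. So a $\phi$-world of $N$ has the same
component in $M|\phi^\emptyset$ as in $N|\phi$. This gives (S4).

For (S2), take a bisimulation between $M|\phi^Q$ and $M|\psi^Q$ supplied by (ii),
and restrict it to pairs of worlds of $N$. We claim that this is a $Q$-bisimulation
between $N|\phi$ and $N|\psi$. It respects the labels in $Q$ by (iii). Suppose it
relates $v$ to $v'$, and consider a step from $v$ to $w$ in $N|\phi$. Since $\phi$ is
balanced, $w$ satisfies $\kappa$ in $M|\phi^Q$. The matching step from $v'$ thus
leads to a world $w'$ satisfying $\kappa$ in $M|\psi^Q$, and hence in $M$. Therefore
$w'$ lies in $N|\psi$. The other direction is symmetric.

\paragraph{From a network to a model.}
Suppose $N$ realises the specification. For each $b$-class and each label $q_i$ true
there, add new worlds
\[
x_1\sim_a y_1\sim_b x_2\sim_a y_2\sim_b\cdots\sim_a y_i\sim_b x_{i+1},
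\]
with $x_1$ placed in that $b$-class. On these worlds all atoms are false, except that
$p$ holds at $x_{i+1}$. For $\EA$, also give each $\neg\tr{even}$-world of $N$ a new
$c$-neighbour with the opposite value of $p$. All unspecified classes are singletons.
Erase the labels and call the result $M$.

The $\kappa$-worlds of $M$ are exactly the worlds of $N$. On a path for $q_i$, the
formula $o$ fails only at $x_1$, and induction on $j$ shows that $\rho_j$ holds on the
$a$-class of $x_h$ iff $h+j>i$. So $x_1$ satisfies $\delta_j$ iff $j=i$, and $q_i^*$
recovers the label $q_i$. Thus (i) and (iv) hold on $N$.

The component of a world of $N$ in $M|\phi^Q$ is its component in $N|\phi$, together
with the paths for the labels in $Q$. If $\phi$ is balanced, the calculation above
applies to these paths in $M|\phi^Q$ as well, which gives (iii). A $Q$-bisimulation
extends to these paths by relating corresponding worlds of the paths attached to the
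$b$-classes of related worlds. This gives (ii). For $Q=\emptyset$ no paths are
attached, so the required formula holds at the world given by (S4).
\end{proof}

\subsection{Trees and names}

Fix a $\Sigma^1_2$-complete set $W$ and a number $k$. Write $\prec_X$ for the order
$\prec_{k,X}$ of Proposition~\ref{analytic}. Let $T_1^X\subseteq\omega^{<\omega}$ be
the tree of finite $\prec_X$-descending sequences, and $T_0^X$ the subtree of those
that do not contain $0$. The root is the empty sequence $\epsilon$.

\begin{lemma}\label{trees}
If $\prec_X$ is not a well-order, there is a relation $Z\subseteq T_0^X\times T_1^X$
containing $(\epsilon,\epsilon)$ such that related sequences have equal length, their
parents (if any) are related, and every child of either is related to a child of the
other.
\end{lemma}

\begin{proof}
Call a number \emph{high} if an infinite descending sequence starts from it, and
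\emph{low} otherwise. Then $0$ is high, every low number lies below every high one,
and every high number has a non-zero high number below it. Relate two sequences of
equal length if, at each position, their entries are equal or both high. An extension
by a low number is matched by the same number. An extension by a high number is
possible only if both sequences are empty or end in high numbers, and it is then
matched by a suitable non-zero high number.
\end{proof}

We next describe these trees by a computation. Fix a computable bijection $\#$ from
$\omega^{<\omega}$ to the positive integers. Take a deterministic Turing machine on a
one-way infinite tape whose input consists of five infinite binary words
$\tr{ora},\tr{own},\tr{par},\tr{last},\tr{flag}$, written in parallel. We only consider
inputs in which $\tr{own},\tr{par},\tr{last}$ have no factor $01$. The machine accepts
such an input exactly when there is $\sigma\in\omega^{<\omega}$ such that:
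\begin{itemize}
\item $\tr{own}=1^{\#\sigma}0^\omega$;
\item $\tr{par}=1^{\#\tau}0^\omega$ and $\tr{last}=1^{n+1}0^\omega$ if $\sigma=\tau n$,
and $\tr{par}=\tr{last}=0^\omega$ if $\sigma=\epsilon$;
\item for $j=0,1$, $\tr{flag}(j)=1$ iff $\sigma\in T_j^X$, where $X$ is the set coded by
$\tr{ora}$.
\end{itemize}
Such a machine is computable from $k$. It searches for the ends of the three blocks of
ones, and then makes a terminating check. We call $\sigma$ the \emph{address} and $X$
the \emph{oracle} of an accepted input.

Write configurations as infinite words over a finite alphabet $\Gamma$, with the state
attached to the scanned symbol. A step of the machine applies a total rule
$F:(\Gamma\cup\{\triangleright\})\times\Gamma\times\Gamma\to\Gamma$ to each cell and its
two neighbours, where $\triangleright$ is the missing neighbour of cell $0$. We also
write $F$ for the resulting map on $\Gamma^\omega$. The machine accepts by writing a
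special symbol $\checkmark$ in cell $0$, and we set
$F(\triangleright,\checkmark,\gamma)=\checkmark$ for all $\gamma$. Call any
$x\in\Gamma^\omega$ \emph{accepting} if some $F^n(x)$ begins with $\checkmark$. Then
\begin{equation}\label{accepting}
x\text{ is accepting if and only if }F(x)\text{ is accepting.}
\end{equation}

A \emph{name} consists of the five input words, two more infinite binary words
$\tr{tree}$ and $\tr{lit}$, and infinite words $\tr{tape}$ over $\Gamma$ and $\tr{left}$
over $\Gamma\cup\{\triangleright\}$. Coding symbols by bits, we regard a name as having
one infinite binary word for each member of a finite set $\Delta$ of \emph{tracks}.

\begin{definition}[Named network]\label{named}
A \emph{named network} is a network without labels in which each world has a name,
constant on $b$-classes, subject to the following conditions for all $i\in\omega$.
\begin{enumerate}
\item[(N1)] The word $\tr{tree}$ is constant. Worlds where it is $1^\omega$ are
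\emph{tree worlds}. The words $\tr{own},\tr{par},\tr{last}$ have no factor $01$. We have
$\tr{lit}(i)=1$ iff $\tr{last}(i)=1$ and $\tr{last}(i+1)=0$. Also
$\tr{left}(i+1)=\tr{tape}(i)$.
\item[(N2)] All tails in an $a$-class have the same name. Each $a$-class is either
\emph{branching}, meaning that all its worlds are tree worlds, or \emph{computing},
meaning that none of its heads is. The truth of $\tr{left}(i)=\triangleright$ is constant
on $a$-classes.
\item[(N3)] The $b$-class of a tree world contains a tail of a branching class and a
tail of a computing class.
\item[(N4)] For a tail $v$ and a head $w$ of a branching class, $\tr{ora}_w=\tr{ora}_v$
and $\tr{par}_w=\tr{own}_v$.
\item[(N5)] At a tree world, $\tr{tape}(i)$ is the $i$th input symbol, with the initial
state attached iff $\tr{left}(i)=\triangleright$. For a tail $v$ and a head $w$ of a
computing class,
\[
\tr{tape}_w(i)=F(\tr{left}_v(i),\tr{tape}_v(i),\tr{tape}_v(i+1)).
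\]
\end{enumerate}
\end{definition}

Each condition compares at most two consecutive positions of names within a single
class. So we can compute an epistemic formula $\nu$, in $p$ and atoms $q,q'$ for
$q\in\Delta$, such that (N1)--(N5) say exactly the following: for each $i$, $\nu$ holds
everywhere when $q$ and $q'$ are read as bits $i$ and $i+1$ of track $q$. Branching
classes are defined by $\Br=K_a\tr{tree}$.

\subsection{Specifying a well-order}

A finite set of labels can hold only finitely many positions of a name. We will use one
copy of a named network for each pair of consecutive positions, and connect the copies
by comparisons. Further auxiliary copies will ensure that the children of a tree node
are indistinguishable apart from their names. This matters because bisimilarity sees
every atom, including those that our formula does not mention.

Take labels $\tr{even}$, $\tr{aux}$, and $q^0,q^1$ for $q\in\Delta$. Put
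$\Delta^j=\{q^j\mid q\in\Delta\}$ and
\begin{align*}
\Row_0&=\tr{even}\wedge\neg\tr{aux},&\Aux_0&=\neg\tr{even}\wedge\tr{aux},\\
\Row_1&=\neg\tr{even}\wedge\neg\tr{aux},&\Aux_1&=\tr{even}\wedge\tr{aux}.
\end{align*}
Obtain $\nu^j$ and $\Br^j$ by replacing $q$ by $q^j$ and $q'$ by $q^{1-j}$, and
relativising modalities to $\Row_j$. Put
$\Phi_j=\Row_j\wedge\tr{tree}^j\wedge\tr{flag}^j$. The specification $\mathcal S_k$
consists of the following, for $j,h\in\{0,1\}$, together with the associated balance
requirements.
\begin{enumerate}
\item[(C1)] $\Row_j\to\nu^j$.
\item[(C2)] $\Row_0\wedge\Br^0\to(\Row_0\bowtie_{\Delta^1}\Row_1)$, and\\
$\Row_1\wedge\neg\Br^1\to(\Row_1\bowtie_{\Delta^0}\Row_0)$.
\item[(C3)] $\Row_j\wedge\Br^j\to(\Row_j\bowtie_{\{\tr{tree}^j,\tr{lit}^h\}}\Aux_j)$,
and\\
$\Row_j\wedge\Br^j\to K_a(\Aux_j\wedge\neg p\to(\tr{lit}^0\leftrightarrow\tr{lit}^1))$.
\item[(C4)] Requirement (S3), with
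$\eta=\Row_0\wedge\neg\Br^0\wedge(\tr{left}^0=\triangleright)$ and
$\xi=(\tr{tape}^0=\checkmark)$.
\item[(C5)] Some world satisfies
\[
\Row_0\wedge p\wedge\Br^0\wedge\neg\tr{par}^0\wedge(\tr{left}^0=\triangleright)
\wedge\neg(\Phi_0\bowtie_\emptyset\Phi_1).
\]
\end{enumerate}

\begin{lemma}\label{realise}
If some $\prec_X$ is a well-order then $\mathcal S_k$ is realised.
\end{lemma}

\begin{proof}
We first build a named network $H$, with all atoms other than $p$ false. For each
$\sigma\in\omega^{<\omega}$ it has a $b$-class containing a tail $\sigma^+$ and, if
$\sigma\neq\epsilon$, a head $\sigma^-$. The branching classes are
$\{\sigma^+\}\cup\{(\sigma n)^-\mid n\in\omega\}$. From the $b$-class of $\sigma$ there
also starts an infinite ray of new $b$-classes. Each class of the ray is joined to its
predecessor by a computing class, with one new tail in the predecessor and one head in
the class itself.

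Name the $b$-class of $\sigma$ by the accepted input with address $\sigma$, oracle $X$
and $\tr{flag}(i)=0$ for $i\geq2$, with $\tr{tree}=1^\omega$ and with the initial
configuration as $\tr{tape}$. Along its ray let $\tr{tape}$ run through the iterates of
$F$, and let $\tr{tree}$ and the input words be $0^\omega$. Define $\tr{lit}$ and
$\tr{left}$ by (N1) and $\tr{left}(0)=\triangleright$. Then (N1)--(N5) hold.

For $i\in\omega$ and $j=i\bmod2$, let $H_i$ be $H$ labelled so that $\Row_j$ holds,
$\Delta^j$ shows position $i$ of the names, and $\Delta^{1-j}$ shows position $i+1$. To
\emph{attach} a copy of $H$ at an $a$-class of another copy is to merge that class with
the corresponding class of the new copy. Begin with one copy of $H_0$. Recursively, to
each copy of $H_i$ attach a fresh copy of $H_{i+1}$ at each branching class if $i$ is
even, and at each computing class if $i$ is odd.

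Finally, at the branching class of $\sigma^+$ in each copy of $H_i$, attach a fresh
auxiliary copy of $H$ satisfying $\Aux_j$, where $j=i\bmod2$. Its labels $\tr{tree}^j$
and $\tr{lit}^j$ are as in $H_i$. Its label $\tr{lit}^{1-j}$ is the image of that of $H_i$
under the automorphism $f$ of the unnamed network $H$ that exchanges the subtrees at
$\sigma i$ and $\sigma(i+1)$, with their rays. Its other track labels are false. Call the
resulting network $M$.

No merged class meets two copies satisfying the same one of
$\Row_0,\Row_1,\Aux_0,\Aux_1$. So each of these formulae restricts $M$ to a disjoint union
of copies of $H$, and is balanced. Requirement (C1) follows. For (C2), the identity map
between $H_i$ and $H_{i+1}$ respects the labels showing position $i+1$. The comparisons in
(C3) are witnessed by the identity for $h=j$, and by $f$ for $h=1-j$. Among the heads of
the attached class of an auxiliary copy, both $\tr{lit}^0$ and $\tr{lit}^1$ hold at
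$(\sigma i)^-$ only. This gives the rest of (C3). The components of $M|\eta$ are the rays
of $H_0$, so (C4) holds.

For (C5) take $\epsilon^+$ in $H_0$. In $M|\Phi_j$, the component of its $a$-class consists
of the $b$-classes of the nodes of $T_j^X$. There the heads of the children of $\sigma$ are
exactly the worlds reached from $\sigma^-$ by a $b$-step to a tail followed by an $a$-step
to a head. By well-founded induction, nodes with bisimilar heads have equal rank. The rank
of the one-element sequence $(n)$ is the order type of the $\prec_X$-predecessors of $n$. So
the head of $(0)\in T_1^X$ is not bisimilar to the head of any $(n)\in T_0^X$, and the
comparison fails.
\end{proof}

\begin{lemma}\label{sound}
If $\mathcal S_k$ is realised then some $\prec_X$ is a well-order.
\end{lemma}

\begin{proof}
Let $M$ realise $\mathcal S_k$. We read the indices of rows and labels modulo $2$, and put
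$M^{(i)}=M|\Row_i$.

\paragraph{Recovering a named network.}
A \emph{thread} is a sequence $(w_i)_{i\in\omega}$ such that each $w_i$ in $M^{(i)}$ is
$\Delta^{i+1}$-bisimilar to $w_{i+1}$ in $M^{(i+1)}$. Suppose a world $w$ of $M^{(i)}$
satisfies $\tr{tree}^i$. By the clause (N3) in (C1), its $b$-class meets a class to which
(C2) applies. By \textbf{forth-$b$}, $w$ is $\Delta^{i+1}$-bisimilar to a world of
$M^{(i+1)}$, and that world satisfies $\tr{tree}^{i+1}$ by (N1). Hence there is a thread
$r=(r_i)$ in which $r_0$ witnesses (C5). Since (C2) applies at $r_0$ itself, we may choose
$r_1\sim_a r_0$.

Relate threads coordinatewise, and let $N$ be the component of $r$. A thread takes its
valuation on $P$ from any coordinate, and position $i$ of its name from the labels
$\Delta^i$ of $w_i$. The labels $\Delta^{i+1}$ of $w_i$ then show position $i+1$.

The projection $\pi_i:N\to M^{(i)}$ is a bounded morphism with respect to $P$ and these two
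positions. Indeed, a step from $w_i$ extends to a step from the whole thread, by using
\textbf{forth} successively at later coordinates and \textbf{back} at earlier ones. So by
(C1), $N$ is a named network. Also $\tr{left}(0)=\triangleright$ holds at $r$, and hence
throughout $N$ by (N2).

\paragraph{Addresses.}
Let $v$ be a tree world. By (N1) and (N5), its tape is the initial configuration for its
input. Take a tail of a computing class in its $b$-class, apply (C4) to its image under
$\pi_0$, and lift the resulting path to $N$. We obtain a path through computing classes to a
world whose tape begins with $\checkmark$. Each step of this path keeps the tape, applies
$F$, or passes to an $F$-preimage. By (\ref{accepting}), the input of $v$ is accepted. Thus
every tree world $v$ has an oracle and an address $\sigma(v)$.

By (N2) and (N4), a step between tree worlds preserves the oracle, and if the tails of a
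branching class have address $\tau$ then its heads have addresses $\tau n$. For such a head,
$\tr{lit}(i)=1$ iff $i=n$. By (C5), $\sigma(r)=\epsilon$. Let $X$ be the oracle of $r$.

\paragraph{Uniformity.}
For tree worlds write $v\equiv v'$ if they are bisimilar in $N$ with respect to $P$ and the
property of being a tree world. We need two properties of this equivalence relation.
\begin{enumerate}
\item[(E1)] If $v\equiv v'$ then they agree on $P$ and on whether their $a$-class is
branching. Any step from $v$ to a tree world $w$ is matched by a step of the same agent from
$v'$ to a tree world $w'\equiv w$.
\item[(E2)] For each head $w$ of a branching class and each $n$, the class has a head
$w'\equiv w$ whose address ends in $n$.
\end{enumerate}
The first is immediate. For the second, suppose that the address of $w$ ends in $i$, so that
$\pi_i(w)$ satisfies $\tr{lit}^i$. By one comparison in (C3), $\pi_i(w)$ is
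$\{\tr{tree}^i,\tr{lit}^i\}$-bisimilar to a head $u$ of $M|\Aux_i$ in the same $a$-class. So
$u$ satisfies $\tr{lit}^i$, and therefore $\tr{lit}^{i+1}$. By the other comparison, $u$ is
$\{\tr{tree}^i,\tr{lit}^{i+1}\}$-bisimilar to a head of $M^{(i)}$ in that class. Lift this head
along $\pi_i$ to $w'\sim_a w$. Then $w'\equiv w$, and the address of $w'$ ends in $i+1$. Using
the two comparisons in the opposite order takes us from $i+1$ to $i$. Repeating these steps
proves (E2).

\paragraph{Well-foundedness.}
Suppose that $\prec_X$ is not a well-order, and take $Z$ from Lemma~\ref{trees}. For $j=0,1$
let $N^j$ be the restriction of $N$ to the tree worlds with $\tr{flag}(j)=1$. A tree world with
oracle $X$ lies in $N^j$ iff its address lies in $T_j^X$. Relate $v\in N^0$ to $v'\in N^1$ if
both have oracle $X$, $v\equiv v'$, and $(\sigma(v),\sigma(v'))\in Z$. This relation contains
$(r,r)$. We check that it is a bisimulation over $P$.
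\begin{description}
\item[atoms] This is part of (E1).
\item[forth-$b$] Match the step by (E1). Neither name changes.
\item[forth-$a$] Let $w\sim_a v$ in $N^0$, and take $w'\sim_a v'$ from (E1). If the two classes
are computing, all four worlds are tails and neither name changes. Otherwise let $\tau,\tau'$ be
the addresses of the tails of the two classes. These are $\sigma(v),\sigma(v')$ or their parents,
so $(\tau,\tau')\in Z$. If $w$ is a tail then so is $w'$, and we are done. If $w$ is a head with
address $\tau n$, choose $n'$ with $(\tau n,\tau'n')\in Z$. By (E2) we may replace $w'$ by an
equivalent head in its class with address $\tau'n'$.
\item[back-$a$, back-$b$] These are symmetric.
\end{description}
By (E2) the class of $r$ has a head $t$ with address $(1)\in T_0^X$. It is related to some
$u\sim_a r$ in $N^1$. As $N^j$ is the preimage of $\Phi_j$ under $\pi_j$, this projection restricts
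to a bounded morphism from $N^j$ to $M|\Phi_j$. Hence
\[
(M|\Phi_0)_{\pi_0(t)}\bis(M|\Phi_1)_{\pi_1(u)}
\]
over $P$. We have $\pi_0(t)\sim_a r_0\sim_a r_1\sim_a\pi_1(u)$, and $r_0$ is a tail in $M|\Phi_0$.
So $\Phi_0\bowtie_\emptyset\Phi_1$ holds at $r_0$, contradicting (C5).
\end{proof}

\subsection{The complexity of validity}

\begin{lemma}\label{upper}
Satisfiability for $\CEA$ is $\Sigma^1_2$.
\end{lemma}

\begin{proof}
By induction on expressions, evaluating a formula throughout a model involves only finitely many
models. For two models with the same group, a \emph{certificate} is a bisimulation $Z$, possibly
empty, together with an ordinal for each pair outside $Z$. We require that each pair outside $Z$
either disagrees on an atom, or has a step on one side such that every answering step gives a pair
outside $Z$ with a smaller ordinal. Induction on these ordinals shows that $Z$ is then the greatest
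bisimulation. Conversely, the transfinite approximation of the greatest bisimulation supplies a
certificate.

So a formula is satisfiable if and only if there is a finite family of models, with certificates
and with tables of truth values and outcomes, that obeys Definition~\ref{semantics} and makes the
formula true at some world. Checking such a witness needs only quantification over $\omega$, over
sets occurring in the witness, and over their finite subsets and finite sequences. Satisfiability is
therefore $\Sigma_1$ in set theory, and Proposition~\ref{analytic} applies.
\end{proof}

\begin{theorem}\label{main}
For every non-empty countable $P$, validity is $\Pi^1_2$-complete for $\EA$ with at least three
agents and for $\CEA$ with at least two agents. For $\CEA$ this remains true without common knowledge
operators.
\end{theorem}

\begin{proof}
By Lemmas~\ref{realise} and~\ref{sound}, $k\in W$ if and only if $\mathcal S_k$ is realised. The
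specification is computable from $k$, so Lemma~\ref{encoding} reduces $W$ to each of the
satisfiability problems. Lemma~\ref{upper} gives the upper bound.
\end{proof}

\begin{corollary}\label{noaxioms}
None of these logics has a sound and complete proof system whose axioms and rule instances are
recursively enumerable. This holds even if a rule instance may have infinitely many premises, given
by an index for a recursively enumerable set.
\end{corollary}

\begin{proof}
A formula is a theorem iff it belongs to every set of formulae that contains the axioms and is closed
under the rules. This is a $\Pi^1_1$ condition.
\end{proof}

\subsection{The condition on origins}\label{variant}

The negative results do not rest on the treatment of origins in Definition~\ref{semantics}.

\begin{proposition}
Change the clause for $L_G$ so that $M'$ has only the worlds whose origin is $G$-connected to $s$, and
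so that $u\sim_a u'$ is not required when $a$ is in the group of some member of $Y$. Then
Theorem~\ref{separation} still holds. If $P$ is finite, validity is still $\Pi^1_2$-hard for $\EA$ with
at least three agents and for $\CEA$ with at least two, with common knowledge allowed in both.
\end{proposition}

\begin{proof}
Let $G$ be $\{a,b,c\}$ in $\EA$ and $\{a,b\}$ in $\CEA$. The proof of Lemma~\ref{cmp} now yields the
\emph{weak} comparison, in which the world $u$ of Definition~\ref{comparison} need only be $G$-connected
to $s$. Any such $u$ satisfies $\kappa$, so for $\Cmp^3$ it suffices that the proviso holds at all
$\kappa$-worlds $G$-connected to $s$. In $M^{i,j}$ the $\kappa$-worlds form a single $a$-class, so the
proof of Theorem~\ref{separation} is unaffected.

In Lemma~\ref{encoding} use $\Reach^C$ and $\Omega^+=C_G(\kappa\to\Omega)$, and let $N$ consist of all
$\kappa$-worlds $G$-connected to $s$. Allow $\theta$ to mention all of the finite set $P$. The same proof
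turns a model into a network realising the specification, with $u$ now ranging over the whole network in
each comparison. It also turns a connected network realising it in this sense into a model.

Remove (C3) from $\mathcal S_k$, and add three conditions to Definition~\ref{named}, for all $i$: atoms
other than $p$ are false; every branching class has a head with $\tr{lit}(i)=1$; and the $b$-class of a tree
world with $\tr{par}(i)=1$ contains a head. The connected network of Lemma~\ref{realise} meets these
conditions. It still satisfies (C5), because in $M|\Phi_0$ and $M|\Phi_1$ only the classes of $\epsilon^+$
contain both a head and a $K_bp$-world.

In Lemma~\ref{sound} we no longer need $r_1\sim_a r_0$. Let $v\equiv v'$ now mean that the tree worlds
$v,v'$ agree on $p$, on whether their class is branching, and on the length of their address. The new
conditions and (N3) give (E1) and (E2), and the rest of that proof is unchanged.
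\end{proof}

\section{Correspondence}\label{corr}

We return to Definition~\ref{semantics}, and to $a$ as an arbitrary agent.

\subsection{From action models to relational actions}

The direction reported in \cite{fht} has a short proof when spare agents are available. We include it to
complete the comparison.

\begin{proposition}\label{spare}
Let $\phi$ be a formula of $\AMC$ over a non-empty group $B$. Let $D\subseteq A\setminus B$ be such that each
action model in $\phi$ has at most $2^{|D|}$ events. Then $\phi$ is equivalent to a formula of $\CEA$ over
$B\cup D$.
\end{proposition}

\begin{proof}
By induction it suffices to replace $U_e$, assuming its preconditions have been translated. For $a\in B$ and
each event $f$, choose $D_{a,f}\subseteq D$ so that $D_{a,f}=D_{a,g}$ iff $f\sim_a g$. Put
\[
\alpha_f=\test\pre(f)\cap\bigcap_{a\in B}L_{\{a\}\cup D_{a,f}}\test\top.
\]
Where $\pre(f)$ holds, $\alpha_f$ has a unique outcome $Y_{u,f}$ at $M_u$. Just one member of this outcome has
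$a$ in its group, namely a copy of $M_u$ reduced to the agents $\{a\}\cup D_{a,f}$. So for $u\sim_a v$ we have
$Y_{u,f}\approx_a Y_{v,g}$ iff $f\sim_a g$. Hence $(u,f)\mapsto(u,Y_{u,f})$ is a bounded morphism, for the
agents in $B$, from $M\otimes U$ onto the model built by $L_{B\cup D}(\alpha_e\lc\bigcup_f\alpha_f)$. This
action replaces $U_e$.
\end{proof}

\begin{corollary}
If formulae may use any finite number of agents from an infinite supply, then $\CEA$ is strictly more
expressive than $\AMC$.
\end{corollary}

\subsection{From relational actions to action models}

\begin{definition}[Flat expression]
An expression of $\EA$ is \emph{flat} if, whenever $L_H$ occurs in the scope of $L_G$ with no test in between,
either $H=G$ or $|H|=1$.
\end{definition}

With at most two agents every expression of $\EA$ is flat. Outcomes in $\EA$ are singletons, and we call their
members \emph{results}. A result has the valuation of its origin.

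Let $\AMC^=$ extend $\AMC$ by formulae $\Eq_a(\phi,\psi)$, which say that the $\phi$-worlds and the
$\psi$-worlds of the current $a$-class have the same set of valuations. This logic is invariant under
bisimulation. For finite $P$ it is just $\AMC$, since $\Eq_a(\phi,\psi)$ is then equivalent to
$\bigwedge_\pi(\hK_a(\phi\wedge\pi)\leftrightarrow\hK_a(\psi\wedge\pi))$, where $\pi$ ranges over the
descriptions of valuations.

\begin{lemma}\label{closure}
Let $\alpha$ be an action of $\EA$. If $N_v$ is a result of $\ty(\alpha)$ at $M_u$ and $v'\sim_a v$ in $N$, then
$N_{v'}$ is a result of $\ty(\alpha)$ at $M_{u'}$ for some $u'\sim_a u$.
\end{lemma}

\begin{proof}
Use induction on $\alpha$. The claim is vacuous for tests and immediate for choices. For $L_G\ty(\beta)$, every
world of the new model is a result at its origin, and related worlds have related origins. For a sequence, apply
the hypothesis to the second action and then to the first.
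\end{proof}

\begin{proposition}\label{flat}
From a flat formula we can compute an equivalent formula of $\AMC^=$. From a flat action $\alpha$ we can compute a
finite set $R(\alpha)$ of pointed action models, with preconditions in $\AMC^=$, that has the same results as
$\alpha$ at every state, up to bisimilarity.
\end{proposition}

\begin{proof}
We use simultaneous induction on length. The group of each member of $R(\alpha)$ will contain $\gr(\alpha)$, and
will be empty or the index of a learning operator occurring in $\alpha$ outside tests.

Translate $[\alpha]\psi$ as the conjunction of $[r]\psi$ over $r\in R(\alpha)$, with $\psi$ translated. A test
becomes a single event with the empty group. Put $R(\alpha\cup\alpha')=R(\alpha)\cup R(\alpha')$ and
$R(\alpha\lc\alpha')=R(\alpha)$. For $\alpha;\gamma$ take the usual composition of each $U_e\in R(\alpha)$ with each
$U'_{e'}\in R(\gamma)$. Its events are pairs $(f,f')$ with precondition $\dia{U_f}\pre(f')$, and it has the group of
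$U'$.

It remains to treat $L_G\beta$. Let $M'$ be the model that it builds from $M$, and write its worlds as $(u,y)$ with
$y$ a result. Call a result or an action model \emph{small} if its group has at most one agent, and \emph{large}
otherwise. By flatness the large ones have group $G$. No step in $M'$ joins a small result to a large one.

\paragraph{Large results.}
Let $N$ be the model underlying a large result. Relate $(u,y)$ in $M'$ to $v$ in $N$ if $y\bis N_v$. This relation
satisfies \textbf{atoms}, and it satisfies \textbf{forth-$a$} by the definition of $\approx_a$. For
\textbf{back-$a$}, let $v'\sim_a v$. Moving the designated world of $y$ within its $a$-class gives a state
$y'\bis N_{v'}$. By Lemma~\ref{closure} there is a world $(u',y')$ of $M'$ with $u'\sim_a u$, and it is $a$-related to
$(u,y)$. Thus $M'_{(u,y)}\bis y$ for every large $y$. We put the large members of $R(\beta)$ into $R(L_G\beta)$.

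\paragraph{Small results.}
Let $R$ be the set of small members of $R(\beta)\cup R(\ty(\beta))$, and let $R_a$ consist of those with group
$\{a\}$. For $r=U_e\in R_a$ put $\chi_r=\bigvee_{f\sim_a e}\pre(f)$. One-agent states are $\approx_a$-related iff their
$a$-classes have the same set of valuations. So for $r,r'\in R_a$ and $u\sim_a u'$, the results of $r$ at $M_u$ and of
$r'$ at $M_{u'}$ are $\approx_a$-related iff $\Eq_a(\chi_r,\chi_{r'})$ holds on the class of $u$.

Define an action model with group $G$ as follows. Each $r\in R$ with empty group gives an event $(r,\emptyset)$ with
the precondition of $r$. Each $r\in R_a$ and $J\subseteq R_a$ give an event $(r,J)$, whose precondition is that of $r$
conjoined with
\[
\bigwedge_{r'\in J}\Eq_a(\chi_r,\chi_{r'})\wedge
\bigwedge_{r'\in R_a\setminus J}\neg\Eq_a(\chi_r,\chi_{r'}).
\]
Let $(r,J)\sim_a(r',J')$ if neither of $r,r'$ is in $R_a$, or if both are and $J=J'$.

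Wherever $r$ is executable, exactly one event $(r,J)$ is. Relate the world $(u,(r,J))$ of the product to $(u,y)$ in
$M'$ if the result of $r$ at $M_u$ is bisimilar to $y$. Since results of $\beta$ are results of $\ty(\beta)$, this
relation covers the whole product and all worlds of $M'$ with small results. By the criterion above it preserves and
reflects each $\sim_a$, so it is a bisimulation. We complete $R(L_G\beta)$ by adding this action model, pointed at each
$(r,J)$ with $r\in R(\beta)$.
\end{proof}

\begin{lemma}\label{eqdec}
Satisfiability for $\AMC^=$ is decidable.
\end{lemma}

\begin{proof}
For finite $P$ this follows from Proposition~\ref{known}. Let $P$ be infinite. The equivalence
\[
[U_e]\Eq_a(\phi,\psi)\leftrightarrow\Bigl(\pre(e)\to
\Eq_a\bigl(\bigvee_{f\sim_a e}\dia{U_f}\phi,\bigvee_{f\sim_a e}\dia{U_f}\psi\bigr)\Bigr)
\]
is valid. Adding it to the reduction axioms translates a given formula into a formula $\chi$ of PDL with $\Eq$. Let
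$\Theta$ be the set of subformulae of $\chi$, including those in tests. We show that if $\chi$ is satisfiable, then it
has a model in which only its own atoms and $2^{|\Theta|}$ further atoms are ever true. This reduces the problem to
finite $P$.

Unravel a model of $\chi$ into the sequences $s_0a_1s_1\cdots a_ns_n$ that start at a world $s_0$ satisfying $\chi$ and
have $s_{i-1}\sim_{a_i}s_i$ and $a_i\neq a_{i+1}$. A sequence not ending in an $a$-step forms an $a$-class with its
extensions by one $a$-step. Taking the last world is a bounded morphism, so truth is preserved.

The \emph{type} of a world is the set of members of $\Theta$ true there. Its \emph{profile} in a class is the set of
types of the worlds of that class that share its valuation. There are at most $2^{2^{|\Theta|}}$ profiles. With this many
colours we can colour the worlds so that, within each class, two worlds have the same colour iff they have the same
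profile. To do so, treat the classes in order of their shortest members; when a class is reached, at most that member has
been coloured. Keep the atoms of $\chi$, code the colours by $2^{|\Theta|}$ other atoms, and make the rest false.

Worlds with the same profile agree on the atoms of $\chi$. So within a class the new valuations correspond exactly to the
profiles. Now induction shows that every member of $\Theta$ keeps its truth value. For $\Eq_a(\phi,\psi)$, note that
under either valuation it holds on a class iff each profile occurring there has a type containing $\phi$ exactly when it
has a type containing $\psi$.
\end{proof}

\begin{theorem}\label{decidable}
Validity is decidable for flat formulae, and in particular for $\EA$ with at most two agents. If $P$ is finite, these
formulae translate effectively into $\AMC$.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{flat} and Lemma~\ref{eqdec}.
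\end{proof}

\begin{corollary}
$\EA$ is decidable if and only if there are at most two agents. With two agents, $\CEA$ is strictly more expressive than
$\EA$.
\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{main} and~\ref{decidable}. On models where only $p$ is ever true, $\Eq_a$ is
definable, so every flat formula is equivalent to an MSO formula on these models. They include the models $M^{i,j}$ of
Theorem~\ref{separation}, which gives the second claim.
\end{proof}

\section{Related work}\label{related}

Relational actions are due to van Ditmarsch \cite{d02}, and concurrency was added by van Ditmarsch, van der Hoek and
Kooi \cite{dhk03}. The latter paper presents an axiomatisation with a claim of completeness. By
Corollary~\ref{noaxioms}, no effective system can be both sound and complete for the concurrent logic of
Definition~\ref{semantics} with two or more agents. Lemma~\ref{cmp} shows where the usual method of reduction axioms
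meets a difficulty: whether an agent confuses two actions depends on the model in which they are executed.

Two later languages keep the learning operator and remain within action models. French, Hales and Tay \cite{fht}
interpret each action formula directly as an action model, and represent every action model up to a given modal depth.
Ardeshir and Ramezanian \cite{ar} describe all finite K45 action models by learning programs with recursion. Their
learning operator also uses bisimilarity, but it compares the action models of the alternatives, where
Definition~\ref{semantics} compares their results. Our theorems show that this choice decides whether the logic can be
axiomatised.

Other dynamic epistemic logics are undecidable because they iterate announcements \cite{mm} or quantify over them
\cite{fd}. Burrieza, Soler-Toscano and Yuste-Ginel \cite{bsy} study a modal logic for reasoning about bisimulations, and
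show that it is PSPACE-complete. A relational action, by contrast, can both assert and deny that a bisimulation exists
between two definable submodels.

Two ideas in Section~\ref{axio} have precedents. Trees of descending sequences are the classical way to connect
well-orders with bisimilarity, and S\'anchez Terraf \cite{st} uses a reduction of this kind to show that bisimilarity of
countable models is not Borel. The threads of Lemma~\ref{sound} produce a product of an epistemic model with $\omega$,
similar to the structures in the lower bounds of Halpern and Vardi \cite{hv} for knowledge and time. Here the product is
enforced without temporal operators, by the comparisons that learning already performs.

\end{document}
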